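\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Learning from Many Sources with\\ Differently Shaped Noise using SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data sources can differ in the directions that their noise affects as well as in its size. Song, Chaudhuri and Sarwate bounded the error of SGD on a strongly convex objective for two sources, each described by a single noise level. We allow any number $K$ of sources, each described by a convex set of second-moment matrices. We give an SGD algorithm whose squared error is governed by the worst-case trace of the generalized least squares covariance. The bound is dimension-free, needs no smoothness, and has the optimal leading constant. Its leading term is at most a quarter of the earlier one, and can be smaller by an arbitrary factor.

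We also determine what a small data set is worth. In our bound, a source with $n$ samples counts as
$\Theta\big(K^{-1/(2^{n+1}-1)}+(n-\log_2\log_2K)_+\big)$
samples. We prove that for worst-case noise shapes no algorithm improves on this by more than an absolute constant. Finally, we show that processing the sources one after another, which is harmless for scalar noise levels, can fail completely.
\end{abstract}

\section{Introduction}

A training set is often pooled from many providers, and each provider degrades its data in its own way. One hospital may heavily perturb the gradient coordinates that concern genetic markers, while another perturbs those that concern income. Measured by total noise, both are poor sources. Yet each is accurate where the other is not, and a learner should be able to exploit this.

\citet{SCS14} introduced an oracle model for learning from sources of unequal quality. Each of two sources answers a limited number of queries with an unbiased gradient of a $\lambda$-strongly convex objective. The answers of source $j$ have expected squared norm at most $\Gamma_j^2$. Their main theorem bounds the squared distance to the optimum when stochastic gradient descent (SGD) uses the sources in turn, with a separate learning rate for each. They leave the case of many sources open.

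With scalar noise levels, that extension is easy: inverse-variance learning rates are asymptotically optimal in any order (Section~\ref{sec:scalar}). To do better, one must use the shape of the noise, and this creates a new difficulty. Sources can no longer substitute for one another, so the learner needs all of them throughout the optimization, although each can be queried only a few times. We resolve this difficulty with matching upper and lower bounds.

\textbf{Main results.} Source $j\in\{1,\dots,K\}$ has $n_j$ samples, and the second-moment matrix of its answers lies in a known convex set $\cN_j$. Our results are expressed through
\begin{equation}\label{eq:V}
V(n_1,\dots,n_K)=\sup\Big\{\tr\Big[\Big(\sum_{j=1}^K n_j\Sigma_j^{-1}\Big)^{-1}\Big]:\ \Sigma_j\in\cN_j,\ \Sigma_j\succ0\Big\}.
\end{equation}
They answer three questions.

\textit{Can the sources be used one after another?} In general they cannot. There are two-source problems with $V=O(1/n)$ on which any algorithm that changes source fewer than $R$ times has squared error $\Omega(1/R)$ (Theorem~\ref{thm:order}).

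\textit{What is the best achievable error?} Our main result, Theorem~\ref{thm:main}, bounds the squared error of an SGD algorithm by $V/\lambda^2$, up to a factor that can be taken close to one, with each $n_j$ replaced by an explicit effective size. It holds for every number of sources and all sample sizes. When the data sets are large, the bound is $(1+o(1))V(n_1,\dots,n_K)/\lambda^2$. The constant is optimal for every choice of the sets $\cN_j$ (Theorem~\ref{thm:const}).

\textit{What is a small data set worth?} Up to absolute constants, the effective size of a source with $n$ samples is
\begin{equation}\label{eq:nustar}
\nu_K^*(n)=K^{-1/(2^{n+1}-1)}+(n-\log_2\log_2K)_+ .
\end{equation}
With one, two or three samples per source, the bound thus exceeds $V/\lambda^2$ by a factor of order $K^{1/3}$, $K^{1/7}$ or $K^{1/15}$. The first $\log_2\log_2K$ samples of a source together count for only a constant. Theorem~\ref{thm:small} shows that, in the worst case, every algorithm pays this price. No such price arises when estimating the gradient at one fixed point.

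\textbf{Related Work.} \citet{CKW05} studied which data to keep when label quality varies. The analysis of \citet{SCS14} builds on the SGD recursion of \citet{RSS12}. We use the same recursion, and also their idea of suffix averaging. \citet{ZLDSJ20} adapt learning rates to a time-varying scalar noise level, and \citet{GL23} analyze general learning rates for strongly convex objectives. For a single source, the shape of the noise enters the results of \citet{PJ92}, \citet{MOSZ25} and \citet{JP26}. We know of no earlier result that gives the minimax error for many budgeted sources with differently shaped noise, or that identifies \eqref{eq:nustar}.

Our algorithm combines the generalized least squares weights of \citet{Aitken35} with importance sampling, which is standard in SGD \citep{ZZ15}. Unbiased gradient estimates built from partial views appear in \citet{HMR18}. The new ingredient is a sampling rate that falls doubly exponentially as a source is used up. Similar squaring recursions occur in balanced allocations \citep{ABKU99} and batched bandits \citep{PRCS16}.

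Our lower bounds use the chain function of \citet{Nem94}, random rotations as in \citet{WS16}, and rarely revealed coordinates as in \citet{ACDFSW23}. Theorem~\ref{thm:order} splits a chain between two parties, following \citet{AS15}. Theorem~\ref{thm:small} draws on two further ideas: accurate estimates can be traced to the samples behind them \citep{BUV14,ADHLR24}, and an iterate can record which samples SGD has used \citep{KLMS22}. Our construction repeats the tracing, so that a shrinking group of sources is forced to spend its whole budget.

\section{The Model}\label{sec:model}

We minimize a $\lambda$-strongly convex function $f$ over a closed convex set $\cW\subseteq\R^d$. The standard example is the regularized risk $\frac\lambda2\|w\|^2+\E\,\ell(w,x,y)$ of a linear classifier, where $\ell$ may be nonsmooth. Let $w^*$ be the minimizer and let $g(w)$ be a fixed subgradient at each $w\in\cW$. Strong convexity gives
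\begin{equation}\label{eq:sc}
\ip{g(w)}{w-w^*}\ \ge\ f(w)-f(w^*)+\tfrac\lambda2\|w-w^*\|^2\ \ge\ \lambda\|w-w^*\|^2 .
\end{equation}

\subsection{Noise Classes}

\begin{definition}
A \emph{noise class} is a compact convex set $\cN$ of positive semidefinite matrices that contains a positive definite matrix and is closed downward: if $0\preceq\Sigma'\preceq\Sigma\in\cN$, then $\Sigma'\in\cN$.
\end{definition}

Source $j$ is an oracle $\cG_j$ that may be called at most $n_j\ge1$ times. We write $T=\sum_jn_j$. Each call uses fresh randomness, and for all $w\in\cW$,
\begin{equation}\label{eq:model}
\E\,\cG_j(w)=g(w),\qquad \E\big[\cG_j(w)\cG_j(w)^\top\big]\in\cN_j .
\end{equation}
The second-moment matrix may vary with $w$ within its class.

A \emph{problem} consists of $\lambda$, $\cW$, the classes $\cN_j$ and the budgets $n_j$, all known to the algorithm. The algorithm may be randomized. It chooses sources and query points in $\cW$ adaptively, and outputs $\hat w\in\cW$. Its \emph{risk} is the supremum of $\E\|\hat w-w^*\|^2$ over all objectives and oracles that fit the problem.

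Definition \eqref{eq:V} makes sense for all positive real arguments. The function $V$ is nonincreasing in each argument and homogeneous of degree $-1$. It has the following dual form, proved in Appendix~\ref{app:model}.

\begin{lemma}\label{lem:dual}
Let $b_j(A)^2=\max_{\Sigma\in\cN_j}\tr(A\Sigma A^\top)$. For all $\nu_1,\dots,\nu_K>0$,
\[
V(\nu_1,\dots,\nu_K)=\min_{A_1+\dots+A_K=I}\ \sum_j\frac{b_j(A_j)^2}{\nu_j}.
\]
\end{lemma}

This is a convex program. If $\cN_j=\{\Sigma:0\preceq\Sigma\preceq\Sigma_j\}$, its solution is $A_j=(\sum_i\nu_i\Sigma_i^{-1})^{-1}\nu_j\Sigma_j^{-1}$. The lemma also shows that by spending all calls at one point $w$, we can estimate $g(w)$ with mean squared error at most $V(n_1,\dots,n_K)$.

\subsubsection{Scalar Noise Levels}\label{sec:scalar}

The model of \citet{SCS14} is the case $K=2$ and $\cN_j=\{\Sigma\succeq0:\tr\Sigma\le\Gamma_j^2\}$. For such classes $V=(\sum_jn_j\Gamma_j^{-2})^{-1}$, as one sees by taking multiples of $I$ in \eqref{eq:V} and in Lemma~\ref{lem:dual}. Put $\beta_1=n_1/T$. Their Theorem~3 uses learning rates $c_1/t$ and then $c_2/t$, with $2\lambda c_1>1$ and $2\lambda c_2\ne1$. It bounds the squared error by
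\begin{equation}\label{eq:old}
B(c_1,c_2)=\frac{4\Gamma_1^2\beta_1^{2\lambda c_2-1}c_1^2}{T(2\lambda c_1-1)}
+\frac{4\Gamma_2^2(1-\beta_1^{2\lambda c_2-1})c_2^2}{T(2\lambda c_2-1)}
\end{equation}
plus lower-order terms. Appendix~\ref{app:model} shows that $B(c_1,c_2)\ge4V(n_1,n_2)/\lambda^2$ for all such rates.

In this special case, an elementary argument for which we claim no novelty attains $V/\lambda^2$. Let $s_t=\Gamma_j^{-2}$ if step $t$ uses source $j$, let $S_t=s_1+\dots+s_t$, and use the learning rate $s_t/(\lambda S_t)$. For $e_t=\E\|w_t-w^*\|^2$, the usual recursion gives $S_t^2e_{t+1}\le S_{t-1}^2e_t+s_t/\lambda^2$. Hence $e_{T+1}\le1/(\lambda^2S_T)$ in any order. This is the baseline that we aim to beat.

\subsubsection{Site-Specific Perturbation}\label{sec:sites}

Suppose site $j$ releases $\lambda w+\nabla\ell(w,x,y)+Z_j$, as in locally private SGD. Assume that $\|\lambda w+\nabla\ell\|\le2$ and that $Z_j$ is independent centered noise with covariance $C_j$. We may take $\cN_j$ to be the set of all $\Sigma$ with $0\preceq\Sigma\preceq C_j+\Sigma_0$ for some $\Sigma_0\succeq0$ of trace at most $4$.

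Let two sites perturb disjoint sets of coordinates. Take $A_1$ to be the projection onto the coordinates that site~2 perturbs, and $A_2=I-A_1$. Lemma~\ref{lem:dual} gives $V(n_1,n_2)\le4/n_1+4/n_2$, however large the perturbations are. The scalar baseline is at least $\min_j\tr C_j/(\lambda^2T)$, which can be larger than $V/\lambda^2$ by any factor.

\subsubsection{Sources with Different Distributions}\label{sec:shares}

Our upper bound uses \eqref{eq:model} only through the \emph{shares} $X_j(w)=A_j\cG_j(w)$. With $b_j=b_j(A_j)$, these satisfy
\begin{equation}\label{eq:shares}
\sum_j\E X_j(w)=g(w),\qquad \E\|X_j(w)\|^2\le b_j^2 .
\end{equation}
It therefore also covers sources that are not individually unbiased. For example, let $f=\sum_j\pi_jf_j$, where $f_j$ is the objective on the population of site $j$. Then $X_j$ can be $\pi_j$ times a stochastic gradient of $f_j$. Only the sum $f$ needs to be strongly convex.

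\section{The sources must be interleaved}\label{sec:order}

A \emph{run} is a maximal block of consecutive calls to one source. The algorithm of \citet{SCS14} has two runs. We show that coming within a constant factor of $V/\lambda^2$ can require a number of runs proportional to the sample size.

\begin{theorem}\label{thm:order}
For all integers $n,R\ge1$ there is a two-source problem with $\lambda=1$, $n_1=n_2=n$ and $V(n,n)\le18/n$, on which every algorithm with at most $R$ runs has risk at least $1/(70R)$.
\end{theorem}

The proof uses a reduction that we will need again. A \emph{chain} consists of orthonormal \emph{keys} $v_l\in\R^{d_0}$ and positive numbers $c_l,\gamma_l$ with $\sum_lc_l^2\le1$ and $\sum_lc_l/\gamma_l\le1$. Write $x_l=\ip{x}{v_l}$ and put
\[
\phi(x)=\max\Big\{0,\ \max_l\gamma_l(c_l-x_l)\Big\},\qquad x^*=\sum_lc_lv_l .
\]
If $\phi(x)>0$, the \emph{level} of $x$ is the least $l$ attaining the maximum.

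A \emph{reply rule of size $\beta$} assigns to each source $j$ and point $x$ a random vector $h_j(x)$ of norm at most $\beta$, with values in a fixed finite set. We require $h_j(x)=0$ if $\phi(x)=0$, and $\sum_j\E h_j(x)=-\gamma_lv_l$ if $x$ has level $l$.

A \emph{play} is an adaptive sequence of calls followed by an output $\hat x$. Each call names a source $j$ and a point $x$ of the unit ball, and receives a fresh draw of $h_j(x)$.

\begin{lemma}\label{lem:reduce}
Fix a chain, a reply rule of size $\beta$, budgets $n_j$ and a number $\tau>0$. There is a problem with these budgets, with $\lambda=1$, and with classes of the form $\cN_j=\{\Sigma\succeq0:\tr(Q_j\Sigma)\le1\}$ for $Q_j\succ0$, such that
\[
V(\nu_1,\dots,\nu_K)\le4(\beta+1/K)^2\sum_j1/\nu_j\qquad\text{for all }\nu_j>0.
\]
Every algorithm for this problem induces a play with the following properties.
\begin{enumerate}
\item[(a)] It respects the budgets, and any limit on runs that the algorithm respects.
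\item[(b)] With probability at least $3/4$, every query point and the output lie within distance $\tau$ of the span of the replies that precede them.
\item[(c)] The risk of the algorithm is at least $\frac12\E\|\hat x-x^*\|^2$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:order}. These classes differ from the scalar ones only in that each source measures its noise in its own quadratic norm.

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Take $m=2R$ keys, with $\gamma_l=1$ and $c_l=(2m-l)/(2m^2)$ for $1\le l\le m$. Then $1/(2m)\le c_l\le1/m$, so this is a chain. At a point of level $l$, the source $j\equiv l\pmod2$ replies $-v_l$ and the other source replies $0$. Apply Lemma~\ref{lem:reduce} with $\beta=1$ and $\tau=1/(5m^2)$. It gives $V(n,n)\le18/n$.

Assume the event in (b). If the replies so far span $v_1,\dots,v_i$, the next query has $|x_l|\le\tau$ for all $l>i$. Consecutive $c_l$ differ by more than $2\tau$, so its level cannot exceed $i+1$. Thus the keys are found in order. Consecutive keys belong to different sources, so each run finds at most one new key. It follows that $\hat x$ is within $\tau$ of the span of $v_1,\dots,v_R$, and
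\[
\|\hat x-x^*\|\ge\frac{\sqrt R}{2m}-\tau\ge\frac1{5\sqrt R}.
\]
By (c), the risk is at least $\frac12\cdot\frac34\cdot\frac1{25R}\ge\frac1{70R}$.
\end{proof}

In particular, with two runs the error on these problems is bounded below by a constant, whatever learning rates or preconditioners are used.

\section{Adapting the sampling rate to the remaining budget}\label{sec:rate}

Theorem~\ref{thm:order} suggests calling sources at random and dividing each share by its sampling probability. The resulting estimate is unbiased until some source runs out. With many small sources this happens early, and the missing shares cause a bias. We therefore slow each source down as its \emph{load}, the number of calls it has answered, grows. A slow source has large variance, but few sources become very slow.

\begin{algorithm}[h]
\caption{SGD with load-dependent sampling}\label{alg:main}
\begin{algorithmic}[1]
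\STATE \textbf{Inputs:} shares $X_j$; rates $r_j(0),\dots,r_j(n_j)$ with $r_j(n_j)=0$; $\delta\in(0,1]$; $w_1\in\cW$.
\STATE Set $M=10KT^2$, and set every load $\ell_j$ to $0$.
\FOR{$t=1,\dots,M$}
\STATE Put each source $j$ in $J_t$ independently with probability $q_j=r_j(\ell_j)/M$.
\STATE Compute $\hat g_t=\sum_{j\in J_t}X_j(w_t)/q_j$, and increase $\ell_j$ by one for each $j\in J_t$.
\STATE $w_{t+1}=\Pi_{\cW}(w_t-\eta_t\hat g_t)$, where $\eta_t=(1+\delta)/(\lambda t)$.
\ENDFOR
\RETURN $w_{M+1}$.
\end{algorithmic}
\end{algorithm}

Here $\Pi_\cW$ is the Euclidean projection. Steps with $J_t=\emptyset$ do nothing and can be skipped by drawing geometric waiting times, so the algorithm performs at most $T$ updates.

Put $N=K/\delta^4$ and $k_0=\lceil\log_2\log_2(4N)\rceil$. The \emph{effective size} of a source with budget $n$ is
\begin{equation}\label{eq:nu}
\nu(n)=\max\Big\{\tfrac15N^{-1/(2^{n+1}-1)},\ \ \bar n-3\sqrt{\bar n\ln(3\bar n)}\Big\},
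\qquad \bar n=\max\{n-k_0,1\}.
\end{equation}

\begin{theorem}\label{thm:main}
Consider any problem and any $\delta\in(0,1]$, and let $\bar V=V(\nu(n_1),\dots,\nu(n_K))$. With the weights and rates of Section~\ref{sec:params}, Algorithm~\ref{alg:main} calls source $j$ at most $n_j$ times, and
\[
\E\|w_{M+1}-w^*\|^2\le\frac{(1+\delta)^2\,\bar V}{\lambda^2}.
\]
The average $\bar w$ of $w_{M/2+1},\dots,w_M$, with weights proportional to $\eta_t$, satisfies $\E f(\bar w)-f(w^*)\le7\bar V/\lambda$. Both bounds also hold for arbitrary shares satisfying \eqref{eq:shares}, with $\bar V=\sum_jb_j^2/\nu(n_j)$.
\end{theorem}

\begin{proof}[Proof sketch]
In the slow phase, the probability that a source reaches a given load, divided by its rate at that load, decreases geometrically. This gives $\E\|\hat g_t\|^2\le M\bar V$. Sources run out independently and with very small probability, so the mean squared bias is at most $\delta^2\bar V$. The SGD recursion then gives both claims. The full proof is in Appendix~\ref{app:main}.
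\end{proof}

To compare with \eqref{eq:old}, take $K=2$, fix $\beta_1\in(0,1)$ and set $\delta=1/T$. The bound becomes
\[
\Big(1+O\big(\sqrt{\log T/T}\big)\Big)\frac{V(n_1,n_2)}{\lambda^2}.
\]
If only the scalar levels are known, its leading term equals the baseline of Section~\ref{sec:scalar} and is at most $\frac14B(c_1,c_2)$. Any further knowledge shrinks the classes and can only reduce $V$. Section~\ref{sec:sites} shows that the reduction can be arbitrarily large.

\subsection{Choosing the weights and rates}\label{sec:params}

We take $X_j=A_j\cG_j$, where the $A_j$ attain the minimum in Lemma~\ref{lem:dual} for $\nu_j=\nu(n_j)$. A source with budget $n$ has $s$ \emph{regular} calls followed by $k=n-s$ \emph{slow} calls.
\begin{enumerate}
\item If the first entry attains the maximum in \eqref{eq:nu}, set $s=0$ and $k=n$.
\item Otherwise the second entry is positive, which forces $\bar n=n-k_0$. Set $s=\bar n$, $k=k_0$ and $\mu=s-2\sqrt{s\ln(3s)}$.
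\end{enumerate}
With $a=N^{-1/(2^{k+1}-1)}$, the rates are
\begin{equation}\label{eq:rates}
r(\ell)=\mu\quad(0\le\ell<s),\qquad r(s+i)=\tfrac12a^{2^i}\quad(0\le i<k),\qquad r(n)=0 .
\end{equation}
All rates are at most $M$. They depend only on $n$, $K$ and $\delta$, so each source can draw its calling times in advance.

\subsection{Lower Bounds}

We show that Theorem~\ref{thm:main} is optimal in two senses. First, its leading constant is right for every choice of noise classes.

\begin{theorem}\label{thm:const}
Fix $\lambda$, the budgets and the classes. Let $\kappa,\bar\kappa>0$ be such that every class contains $\kappa I$ and all its members are $\preceq\bar\kappa I$. There is a ball $\cW$ on which every algorithm has risk at least
\[
\Big(1-4\pi\sqrt{d\bar\kappa/(\kappa T)}\Big)\frac{V(n_1,\dots,n_K)}{\lambda^2}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:const}, is the standard reduction to Gaussian mean estimation. Now fix the classes, let $\min_jn_j\to\infty$, and take $\delta=1/\min_jn_j$ in Theorem~\ref{thm:main}. The two theorems show that the minimax risk for the worst feasible set is $(1+o(1))V(n_1,\dots,n_K)/\lambda^2$.

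Second, the effective size is right. Take $\delta=1$ and $K\ge4$. Then $\nu(n)\ge c\,\nu_K^*(n)$ for an absolute constant $c>0$. This is immediate for $n\le\log_2\log_2K$. For larger $n$, the first entry of \eqref{eq:nu} is at least $1/10$, we have $\bar n\ge n-\log_2\log_2K-2$, and the second entry is at least $\bar n/2$ once $\bar n$ exceeds an absolute constant. So when all budgets equal $n$, Algorithm~\ref{alg:main} has risk
\[
O\Big(V\big(\nu_K^*(n),\dots,\nu_K^*(n)\big)/\lambda^2\Big).
\]

\begin{theorem}\label{thm:small}
There is an absolute constant $c>0$ with the following property. For every $K\ge2^{21}$ and every $n\ge1$, there is a problem with $K$ sources, each of budget $n$, on which every algorithm has risk at least
\[
c\,\frac{V\big(\nu_K^*(n),\dots,\nu_K^*(n)\big)}{\lambda^2}
=c\,\frac{n}{\nu_K^*(n)}\cdot\frac{V(n,\dots,n)}{\lambda^2}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
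Each informative reply is a key plus a noise vector that identifies the call. To reach the next level of the chain, the algorithm must average many replies. Its query point then shows which sources it has used, and only those sources hold a share of the next key. They must be called again, and the argument repeats within this smaller group. Up to scaling, the group size is squared at each level, just like the rates in \eqref{eq:rates}. The last key is held only by sources with no calls left. The full proof is in Appendix~\ref{app:small}.
\end{proof}

\section{Conclusion}

For large data sets, the minimax squared error of learning from heterogeneous gradient oracles is $V/\lambda^2$. Attaining it can require constant alternation between sources. For many small data sets there is a further cost, described up to absolute constants by \eqref{eq:nustar}. SGD with load-dependent sampling is optimal in both regimes.

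Several questions remain. Theorem~\ref{thm:small} concerns worst-case classes, and scalar classes incur no loss, so it would be useful to know which classes do. Our hard instances for Theorems~\ref{thm:order} and~\ref{thm:small} are nonsmooth and very high-dimensional, and their feasible set is a ball in a proper subspace. The cost may be smaller in low dimension. Finally, we have assumed that the classes are known, and we have not evaluated the algorithm empirically.

\appendix
\section{Appendix}

\subsection{Standard facts}

We use three classical results.

\emph{Minimax theorem} \citep{Sion58}. Let $\Psi(A,\Sigma)$ be continuous, convex in $A$ on a convex set, and concave in $\Sigma$ on a compact convex set. Then $\inf_A\sup_\Sigma\Psi=\sup_\Sigma\inf_A\Psi$.

\emph{Chernoff bound.} A binomial variable $Y$ with mean $\mu\le s$ satisfies $\Pr(Y\ge s)\le e^{-(s-\mu)^2/(2s)}$.

\emph{Van Trees inequality} \citep{GL95}. Consider a Gaussian location model with a scalar parameter $\theta$ and Fisher information $J$. Under the prior density $h^{-1}\cos^2(\pi\theta/(2h))$ on $[-h,h]$, every estimator has mean squared error at least $1/(J+\pi^2/h^2)$.

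\subsection{Details for Section~\ref{sec:model}}\label{app:model}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Let $\Psi(A,\Sigma)=\sum_j\tr(A_j\Sigma_jA_j^\top)/\nu_j$, where $\sum_jA_j=I$ and $\Sigma_j\in\cN_j$. Put $\psi(\Sigma)=\inf_A\Psi(A,\Sigma)$. By the minimax theorem, the infimum of $\sum_jb_j(A_j)^2/\nu_j$ equals $\sup_\Sigma\psi(\Sigma)$. The infimum is attained, because each class contains a positive definite matrix and so the objective is coercive.

Let $\Sigma^0$ be a feasible tuple of positive definite matrices. Since $\psi$ is concave and nonnegative, $\psi((1-t)\Sigma+t\Sigma^0)\ge(1-t)\psi(\Sigma)$. Hence the supremum may be restricted to positive definite tuples.

For such a tuple, let $C=(\sum_j\nu_j\Sigma_j^{-1})^{-1}$ and write $A_j=\nu_jC\Sigma_j^{-1}+B_j$, so that $\sum_jB_j=0$. The cross terms cancel, leaving
\[
\Psi(A,\Sigma)=\tr C+\sum_j\tr(B_j\Sigma_jB_j^\top)/\nu_j .
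\]
Thus $\psi(\Sigma)=\tr C$.
\end{proof}

\paragraph{Comparison with \eqref{eq:old}.} Put $c=\lambda c_2$. On $(0,\beta_1]$ let $\omega(u)=\beta_1^{c-1}$ and $\Gamma(u)=\Gamma_1$. On $(\beta_1,1]$ let $\omega(u)=cu^{c-1}$ and $\Gamma(u)=\Gamma_2$. Then $\int_0^1\omega=1$. Using $c_1^2/(2\lambda c_1-1)\ge\lambda^{-2}$ and then the Cauchy--Schwarz inequality,
\[
B(c_1,c_2)\ge\frac4{\lambda^2T}\int_0^1\Gamma^2\omega^2
\ge\frac4{\lambda^2T\int_0^1\Gamma^{-2}}
=\frac{4}{\lambda^2(n_1\Gamma_1^{-2}+n_2\Gamma_2^{-2})}.
\]

\subsection{The reduction in Section~\ref{sec:order}}\label{app:order}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
\emph{Rotating the chain.} All pieces of $\phi$ vanish at $x^*$. Moreover $-x^*=\sum_l(c_l/\gamma_l)(-\gamma_lv_l)$ is a convex combination of their gradients, counting the zero piece. So $x^*$ minimizes $\frac12\|x\|^2+\phi(x)$.

Let $D>d_0$ be large. For a linear isometry $U:\R^{d_0}\to\R^D$ and $y$ in the unit ball $\mathcal B$ of $\R^D$, define
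\[
F_U(y)=\tfrac12\|y\|^2+\phi(U^\top y),\qquad X_j(y)=y/K+Uh_j(U^\top y).
\]
Then $F_U$ is $1$-strongly convex with minimizer $Ux^*\in\mathcal B$. Also $\sum_j\E X_j(y)\in\partial F_U(y)$, and $\|X_j(y)\|\le b:=\beta+1/K$.

\emph{Making each source unbiased.} We work in $(\R^D)^K$. Let $\cW=\mathcal B\times\{0\}^{K-1}$ and
\[
f(y_1,\dots,y_K)=F_U(y_1)+\sum_{i\ge2}\big(b\|y_i\|+\tfrac12\|y_i\|^2\big).
\]
Let $L$ be the invertible map $L(u_1,\dots,u_K)=(\sum_iu_i,u_2,\dots,u_K)$. At $w=(y,0,\dots,0)$, the vector $g(w)=L(\E X_1(y),\dots,\E X_K(y))$ is a subgradient of $f$.

Put $p=1/(2T)$. When called at $w$, oracle $j$ draws an independent Bernoulli$(p)$ variable $\zeta$ and returns $Lu$, where
\[
u_j=X_j(y),\qquad u_i=(\zeta/p)\,\E X_i(y)\quad(i\ne j).
\]
This is unbiased for $g(w)$. Define $Q_j\succ0$ by
\[
(Lu)^\top Q_j(Lu)=\frac1{2b^2}\Big(\|u_j\|^2+\frac pK\sum_{i\ne j}\|u_i\|^2\Big).
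\]
For the reply of oracle $j$ this form has expectation at most $1$, so \eqref{eq:model} holds. Neither $\cW$ nor $Q_j$ depends on $U$.

Let $P_j$ be the projection onto block $j$, and let $A_j=LP_jL^{-1}$. Then $\sum_jA_j=I$ and $\|A_jLu\|^2\le2\|u_j\|^2$, so $A_j^\top A_j\preceq4b^2Q_j$. Hence $b_j(A_j)^2\le4b^2$, and Lemma~\ref{lem:dual} gives the bound on $V$.

\emph{The play.} Draw $U$ uniformly at random. Run the algorithm conditionally on all $T$ Bernoulli variables being zero. This event has probability at least $1/2$ and is independent of all other randomness. Mapping each query, and the output, to $x=U^\top y$ gives a play that satisfies (a). Since $\|y-Ux^*\|\ge\|U^\top y-x^*\|$, it also satisfies (c).

To prove (b), fix the internal randomness of the algorithm. In the play, the answer of oracle $j$ at $y$ is determined by $j$, $y$ and $Uh$, where $h$ is the reply of the rule. Fix any sequence $h^1,\dots,h^t$ of possible replies with $0\le t\le T$, and let $E$ be its span. Let $y\in\mathcal B$ be the next query or output that the algorithm would produce after these replies. It depends on $U$ only through the restriction of $U$ to $E$.

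Given that restriction, $U$ maps each unit vector of $E^\perp$ to a uniformly random unit vector in a subspace of dimension at least $D-d_0$. Summing over an orthonormal basis of $E^\perp$ gives
\[
\E\,\mathrm{dist}(U^\top y,E)^2\le\frac{d_0}{D-d_0}.
\]
The number of sequences is finite and depends neither on $D$ nor on the algorithm. For large $D$, Markov's inequality and a union bound show that with probability at least $3/4$ all these distances are at most $\tau$. This includes the sequences that actually occur.
\end{proof}

\subsection{Proofs for Section~\ref{sec:rate}}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The budgets are respected because $r_j(n_j)=0$. The load processes of different sources are independent, and we first analyze one of them.

\begin{lemma}\label{lem:load}
Consider a source with budget $n$ and rates \eqref{eq:rates}. Let $\ell$ be its load at the start of any given step, and let $p$ be the probability that its load reaches $n$ within $M$ steps. Then
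\[
\E\Big[\frac{\mathbf 1\{\ell<n\}}{r(\ell)}\Big]+\frac1{10T^2}\le\frac1{\nu(n)},
\qquad Kp^2+p\le\frac{\delta^2}{\nu(n)},
\]
where the ratio is read as $0$ when $\ell=n$.
\end{lemma}

\begin{proof}
Let $\alpha$ be the probability that the load reaches $s$ within $M$ steps. Given that it reaches $s+i$, a union bound over the remaining steps shows that it reaches $s+i+1$ with probability at most $r(s+i)$. Therefore, for $0\le i\le k$,
\begin{equation}\label{eq:reach}
\Pr(\text{the load reaches }s+i)\le\alpha\,2^{-i}a^{2^i-1}.
\end{equation}
Dividing by $r(s+i)$ and summing over $i<k$, we get
\[
\E\Big[\frac{\mathbf 1\{\ell<n\}}{r(\ell)}\Big]+\frac1{10T^2}\ \le\ Z:=\frac1\mu+\frac{4\alpha}a+\frac1{10T^2},
\]
where the term $1/\mu$ is absent if $s=0$.

If $s=0$, then $Z\le5/a=1/\nu(n)$. If $s>0$, then $2^{k+1}-1\ge\log_2N$, so $a\ge1/2$. The Chernoff bound gives $\alpha\le(3s)^{-2}$. Since $\mu\le s\le T$ and $\mu-1\ge\nu(n)>0$,
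\[
Z\le\frac1\mu+\frac8{9s^2}+\frac1{10s^2}\le\frac1\mu+\frac1{\mu^2}\le\frac1{\mu-1}\le\frac1{\nu(n)}.
\]

For the second claim, note that $a^{2^k-1}=(Na)^{-1/2}$. So \eqref{eq:reach} gives $p\le\alpha/(2\sqrt{Na})$. Using $a,\alpha,\delta\le1$ and $N=K/\delta^4$,
\[
Kp^2+p\le\frac{\delta^4\alpha}{4a}+\frac{\delta^2\alpha}{2a}\le\delta^2Z\le\frac{\delta^2}{\nu(n)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:dual}, it suffices to treat shares satisfying \eqref{eq:shares}, with $\bar V=\sum_jb_j^2/\nu(n_j)$. Let $\E_t$ denote expectation given everything before step $t$, and let $I_t$ be the set of sources that have run out by then.

\emph{Second moment.} Given the past, the contributions of different sources to $\hat g_t$ are independent. The contribution of $j\notin I_t$ has mean $\E_tX_j(w_t)$, of norm at most $b_j$, and second moment at most $b_j^2/q_j$. Hence
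\[
\E_t\|\hat g_t\|^2\le M\sum_{j\notin I_t}\frac{b_j^2}{r_j(\ell_j)}+K\sum_jb_j^2 .
\]
Since $K/M=1/(10T^2)$, Lemma~\ref{lem:load} gives $\E\|\hat g_t\|^2\le M\bar V$.

\emph{Bias.} By \eqref{eq:shares}, $\|\E_t\hat g_t-g(w_t)\|\le\sum_{j\in I_t}b_j$. The events $j\in I_t$ are independent, with probabilities at most the numbers $p_j$ of Lemma~\ref{lem:load}. Thus
\[
\E\|\E_t\hat g_t-g(w_t)\|^2\le\sum_jb_j^2p_j+\Big(\sum_jb_jp_j\Big)^2\le\sum_jb_j^2(p_j+Kp_j^2)\le\delta^2\bar V .
\]

\emph{Distance.} Let $e_t=\E\|w_t-w^*\|^2$ and $\bar e=(1+\delta)^2\bar V/\lambda^2$. Projection is nonexpansive, so the two estimates and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:step}
e_{t+1}\le e_t-2\eta_t\E\ip{g(w_t)}{w_t-w^*}+2\eta_t\delta\sqrt{\bar Ve_t}+\frac{M\bar e}{t^2}.
\end{equation}
The third term equals $(2\delta/t)\sqrt{\bar ee_t}$, which is at most $(\delta/t)(e_t+\bar e)$. By \eqref{eq:sc},
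\[
e_{t+1}\le\Big(1-\frac{2+\delta}t\Big)e_t+\Big(\frac\delta t+\frac M{t^2}\Big)\bar e .
\]
We claim that $e_{t+1}\le M\bar e/t$ for $2\le t\le M$. For $t=2$ the coefficient of $e_t$ is negative, and $\delta/2+M/4\le M/2$. For $t\ge3$ the coefficient is nonnegative, and induction gives
\[
e_{t+1}\le\Big[\frac{M(t-2)}{t(t-1)}+\frac M{t^2}+\frac\delta t\Big(1-\frac M{t-1}\Big)\Big]\bar e\le\frac{M\bar e}t .
\]
The case $t=M$ is the first bound of the theorem.

\emph{Objective value.} In \eqref{eq:step}, use the first inequality of \eqref{eq:sc} together with $2\delta\sqrt{\bar Ve_t}\le\lambda e_t+\delta^2\bar V/\lambda$. This gives
\[
2\eta_t\,\E[f(w_t)-f(w^*)]\le e_t-e_{t+1}+\eta_t\frac{\delta^2\bar V}\lambda+\frac{M\bar e}{t^2}.
\]
Sum over $M/2<t\le M$. We have $e_{M/2+1}\le2\bar e$, $\sum t^{-2}\le1/M$ and $2\sum\eta_t\ge(1+\delta)/\lambda$. By convexity,
\[
\E f(\bar w)-f(w^*)\le\Big(3(1+\delta)+\frac{\delta^2}2\Big)\frac{\bar V}\lambda\le\frac{7\bar V}\lambda .\qedhere
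\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:const}}\label{app:const}

\begin{proof}
Let $\epsilon=2\pi\sqrt{d\bar\kappa/(\kappa T)}$. We may assume $\epsilon<1/2$. Define $h>0$ by $4\lambda^2h^2d=\epsilon\kappa$, and let $\cW$ be the centered ball of radius $h\sqrt d$. Fix positive definite $\Sigma_j\in\cN_j$. For $\theta\in\cW$, let $f(w)=\frac\lambda2\|w-\theta\|^2$, and let oracle $j$ add centered Gaussian noise of covariance $(1-\epsilon)\Sigma_j$ to the gradient. Its second-moment matrix is at most $\epsilon\kappa I+(1-\epsilon)\Sigma_j\in\cN_j$, so \eqref{eq:model} holds.

Whatever the query point, a call is equivalent to a sample from $N(\theta,(1-\epsilon)\Sigma_j/\lambda^2)$. The Fisher information of all $T$ samples is
\[
J=\frac{\lambda^2}{1-\epsilon}\sum_jn_j\Sigma_j^{-1}\succeq\frac{\lambda^2T}{\bar\kappa}I .
\]
Work in an eigenbasis of $J$, and give the coordinates of $\theta$ independent cosine-squared priors on $[-h,h]$. We have $\pi^2/h^2=\epsilon\lambda^2T/\bar\kappa\le\epsilon J_{ii}$. The van Trees inequality, applied to each coordinate given the others, shows that the risk is at least
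\[
\frac{\tr J^{-1}}{1+\epsilon}\ge\frac{1-2\epsilon}{\lambda^2}\tr\Big[\Big(\sum_jn_j\Sigma_j^{-1}\Big)^{-1}\Big].
\]
Take the supremum over the $\Sigma_j$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:small}}\label{app:small}

We build a chain and a reply rule, and apply Lemma~\ref{lem:reduce}. The symbols $k$, $s$ and $a$ are defined afresh here.

\paragraph{Parameters.} Let $k_1$ be the largest integer with $7(2^{k_1+1}-1)\le\log_2K$. Then $k_1\ge1$ and $k_1>\log_2\log_2K-5$. Put
\[
k=\min\{n,k_1\},\qquad s=n-k,\qquad a=K^{-1/(2^{k+1}-1)}\le2^{-7}.
\]
If $n\le k_1$, then $a+s\le\nu_K^*(n)$. If $n>k_1$, then $K^{-1/(2^{n+1}-1)}>2^{-7}$ and $a+s\le6+(n-\log_2\log_2K)_+$. In both cases,
\begin{equation}\label{eq:as}
a+s\le2^{10}\nu_K^*(n).
\end{equation}
Define group sizes $m_l=64^lKa^{2^l-1}$ for $0\le l\le k$. They satisfy
\begin{equation}\label{eq:m}
m_0=K,\qquad m_{l+1}\le\frac{m_l}2,\qquad \frac{m_{l+1}}{m_l^2}=\frac{64^{1-l}a}K,\qquad m_k=64^k\sqrt{K/a}.
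\end{equation}
Put $E_0=sK+2m_1$, and $E_l=2m_{l+1}$ for $1\le l<k$. The noise amplitudes are $\theta_l=4^{l+2}\sqrt{E_l}$ for $l<k$, and $\theta_k=1$. All of them are at least $1$.

\paragraph{The chain.} The keys are $v_0,\dots,v_k$. Let $\gamma_l=2^{l+2}$ for $l<k$, let $\gamma_k=4$, and let $c_l=(1+2^{-l})/\gamma_l$. Since $\sum_l\gamma_l^{-2}<1/4$, both conditions on a chain hold. If $x$ has level $l+1$, comparing pieces $l$ and $l+1$ gives $\gamma_lx_l\ge2^{-l-1}+\gamma_{l+1}x_{l+1}$. As $\gamma_{l+1}\le2\gamma_l$, this implies
\begin{equation}\label{eq:level}
x_l\ge4^{-l}/8-2|x_{l+1}| .
\end{equation}

\paragraph{Tickets and tags.} Each source owns $2Kn^2$ \emph{tickets}. For each ticket $\omega$ and each set $S$ of tickets, introduce a vector $z_{\omega,S}$, called a \emph{tag} with \emph{label} $S$. The keys and tags together form an orthonormal basis of $\R^{d_0}$. Set
\[
\tau'=4^{-k}/48,\qquad \tau=\tau'/(2T+1).
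\]
A tag $z$ is \emph{visible} at $x$ if $|\ip xz|>\tau$. Let $S(x)$ be the union of the labels of the visible tags, and let $\ell_j(x)$ be the number of tickets of source $j$ in $S(x)$. Define
\[
H_0(x)=\{1,\dots,K\},\qquad H_l(x)=\{j:\ell_j(x)\ge s+l\}\quad(1\le l\le k).
\]
The \emph{rank} of $x$ is the largest $l$ with $|H_l(x)|\ge m_l$. It exists because $m_0=K$, and it is nondecreasing in the set $S(x)$.

\paragraph{The reply rule.} Each call to source $j$ draws one of that source's tickets $\omega$ uniformly at random, and an independent uniform sign. If $\phi(x)=0$, the reply is $0$. Otherwise let $x$ have level $l$ and rank $\rho$, and put $H=H_\rho(x)$. The reply is
\[
h_j(x)=\begin{cases}
-\gamma_lv_l/K&\text{if }\rho<l,\\[2pt]
0&\text{if }\rho\ge l\text{ and }j\notin H,\\[2pt]
-\dfrac{\gamma_l}{|H|}\big(v_l\pm\theta_\rho\,z_{\omega,\,S(x)\cup\{\omega\}}\big)&\text{if }\rho\ge l\text{ and }j\in H.
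\end{cases}
\]
The law of the reply depends only on $j$ and $x$. It takes finitely many values, and $\sum_j\E h_j(x)=-\gamma_lv_l$.

We next bound the size of the rule. In the third case, $\gamma_l\le2^{\rho+2}$ and $|H|\ge m_\rho$. If $\rho<k$, then \eqref{eq:m} gives
\[
\|h_j(x)\|^2\le\frac{2\cdot64^{\rho+2}E_\rho}{m_\rho^2}\le\frac{4\cdot64^3a+2\cdot64^2s}K\le\frac{2^{20}(a+s)}K .
\]
If $\rho=k$, and also in the first case, $\|h_j(x)\|^2\le2\cdot4^{k+2}/m_k^2\le a/K$. So the rule has size $\beta=2^{10}\sqrt{(a+s)/K}$.

Apply Lemma~\ref{lem:reduce} with this rule and this $\tau$. Since $1/K\le\sqrt{a/K}$, the lemma and \eqref{eq:as} give
\begin{equation}\label{eq:Vsmall}
V\big(\nu_K^*(n),\dots,\nu_K^*(n)\big)\le\frac{2^{23}(a+s)}{\nu_K^*(n)}\le2^{33}.
\end{equation}
It remains to bound the risk from below by an absolute constant.

Call a play \emph{good} if the event in Lemma~\ref{lem:reduce}(b) holds and no ticket is drawn twice. A repeated ticket has probability at most $K\binom n2/(2Kn^2)\le1/4$. So the play is good with probability at least $1/2$.

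\begin{lemma}\label{lem:invariant}
In a good play, every query point $x$ has the following properties.
\begin{enumerate}
\item[(i)] All tickets in $S(x)$ were drawn in earlier calls.
\item[(ii)] If $\phi(x)>0$, the rank of $x$ is at least its level.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction over the calls. Index the earlier nonzero replies by their tickets $\omega$. By (ii) for the earlier calls, reply $\omega$ is a multiple of $v_{l(\omega)}\pm\theta_{\rho(\omega)}z_\omega$. Here $l(\omega)\le\rho(\omega)$ are the level and rank of its query point, and $z_\omega$ is its tag. These tags are distinct because the tickets are.

Write the projection of $x$ onto the span of the earlier replies as
\[
y=\sum_\omega u_\omega\big(v_{l(\omega)}\pm\theta_{\rho(\omega)}z_\omega\big).
\]
Then $\|x-y\|\le\tau$ and $\sum_\omega\theta_{\rho(\omega)}^2u_\omega^2\le\|y\|^2\le1$.

A tag that has not been issued is orthogonal to $y$, so it is not visible at $x$. By (i) for the earlier calls, the labels of issued tags contain only tickets already drawn. This proves (i).

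If an issued tag $z_\omega$ is not visible, then $|u_\omega|\le|\ip y{z_\omega}|\le2\tau$. Let $\Omega_l$ be the set of $\omega$ such that $l(\omega)=l$ and $z_\omega$ is visible. It follows that for every $l$,
\begin{equation}\label{eq:visible}
\Big|x_l-\sum_{\omega\in\Omega_l}u_\omega\Big|\le(2T+1)\tau=\tau' .
\end{equation}

Suppose that (ii) fails. Then $x$ has level $l+1$ and rank at most $l$, for some $0\le l<k$. If $z_\omega$ is visible and was issued at the point $x'$, then $S(x')\subseteq S(x)$, and so $\rho(\omega)\le l$. Hence $\Omega_{l+1}$ is empty, and $\rho(\omega)=l$ for all $\omega\in\Omega_l$. By \eqref{eq:level} and \eqref{eq:visible},
\[
\sum_{\omega\in\Omega_l}u_\omega\ge4^{-l}/8-3\tau'\ge4^{-l-2}.
\]
Since $\sum_{\omega\in\Omega_l}u_\omega^2\le\theta_l^{-2}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:many}
|\Omega_l|\ge16^{-l-2}\theta_l^2=E_l .
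\end{equation}

We now bound $|\Omega_l|$ from above. By (i), $\ell_j(x)\le n=s+k$ for every $j$. The rank of $x$ is at most $l$, so
\begin{equation}\label{eq:excess}
\sum_j\big(\ell_j(x)-s-l\big)_+=\sum_{i=l+1}^k|H_i(x)|<\sum_{i=l+1}^km_i\le2m_{l+1}.
\end{equation}
Note that $\Omega_l\subseteq S(x)$. If $l=0$, this gives $|\Omega_0|\le|S(x)|<sK+2m_1=E_0$.

If $l\ge1$, list the tickets of each source in $S(x)$ in the order in which they were drawn. Consider $\omega\in\Omega_l$, drawn by source $j$ at the point $x'$. Since $\rho(\omega)=l$, we have $j\in H_l(x')$. So $S(x')\subseteq S(x)$ contains at least $s+l$ tickets of source $j$, and by (i) they were all drawn before $\omega$. Thus $\omega$ is not among the first $s+l$ tickets in its list. By \eqref{eq:excess}, $|\Omega_l|<2m_{l+1}=E_l$.

Both cases contradict \eqref{eq:many}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
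Consider a call at a point $x$ of level $k$ in a good play. By Lemma~\ref{lem:invariant}, $x$ has rank $k$, and every source in $H_k(x)$ has already been called $s+k=n$ times. The source being called is therefore not in $H_k(x)$, and it replies $0$. Replies at other levels are orthogonal to $v_k$.

So all replies are orthogonal to $v_k$, and the output has $|\hat x_k|\le\tau$. Since $c_k\ge1/4$, we get $\|\hat x-x^*\|\ge1/5$. By Lemma~\ref{lem:reduce}(c), the risk is at least $\frac12\cdot\frac12\cdot\frac1{25}=\frac1{100}$. Together with \eqref{eq:Vsmall} and $\lambda=1$, this proves the theorem with $c=2^{-40}$.
\end{proof}

\end{document}
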